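# Between Polynomial and Exponential: How Entropy and Search Time Grow in the Most Probable Sentence Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy has been proposed as an explanation of why the NP-hard Most Probable Sentence problem can often be solved quickly by $A^*$ search. We ask which growth rates the entropy and the search time can have when a pCFG is held fixed and made to tag its own sentences of length $n$. The two answers differ. For every pCFG, the surprisal of the tags given the words is, with high probability, either $O(\log n)$ or of one of the orders $n, n^{1/2}, n^{1/4},\dots$ The search time has no such restriction. For each of these orders $n^\beta$ and every real $\alpha\in(0,\beta]$, there is a pCFG with surprisal of order $n^\beta$ whose search typically takes time $2^{\Theta(n^\alpha)}$. This determines all possible pairs of positive exponents. We also show that intermediate behaviour occurs only at a sharp threshold in the rule weights, with polynomial time on one side and exponential time on the other.

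## 1 Introduction

A tagger is built once and then run on many sentences. A worst-case analysis, in which an adversary supplies a new grammar with each sentence, says little about this use. It is more informative to fix the grammar, draw sentences from it, and ask how the cost grows with their length.

Corlett and Penn (2021) began such an analysis for the Most Probable Sentence (MPS) problem. They showed that a simple $A^*$ search is governed by $R(s)$, the reciprocal of the posterior probability of the best tagging of the sentence $s$. For grammars that are stationary and ergodic, they bounded $\log R(s)$ by $n$ times a per-word conditional entropy, plus $\varepsilon n$. For other grammars they gave a bound that, as they observe, leaves the dependence on $n$ undetermined.

What can that dependence be? Could a grammar's typical sentences take time $2^{n^{1/3}}$, for instance, and would its entropy reveal this? We show that they could, and that the entropy would not: no pCFG has a conditional entropy of order $n^{1/3}$.

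Section 3 states our results and Section 4 collects the tools. Section 5 reduces surprisal to a count of certain nodes in the parse tree, and Section 6 finds the possible sizes of that count. Section 7 builds grammars with any prescribed search exponent. Section 8 proves the threshold theorem.

## 2 Previous Work

Sima'an (2002) proved that MPS is NP-complete. Algorithms whose cost is polynomial in the reciprocal of the optimal probability were given by De la Higuera and Oncina (2013), by Corlett and Penn (2021), and, for general MAP inference by sampling, by Shorvon et al. (2026). These results take that probability as a parameter and do not classify its growth under a fixed grammar. Inaba (2026) studies average-case parsing for a fixed grammar, but for unambiguous grammars and uniformly random strings.

The closest structural result is due to Wich (2000): the worst-case number of parses in a cycle-free CFG is either polynomially bounded or exponential. His criterion, like that of Weber and Seidl (1991) for automata, is the presence of ambiguity that can be pumped. We adapt this criterion to tags. The dichotomy itself fails for typical sentences, and our first theorem gives its replacement. Fractional exponents are also known in the worst-case behaviour of max-plus automata, where they are always rational (Colcombet et al., 2014).

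Our main external tool is the theorem of Banderier and Drmota (2015) that the total weight of a grammar's trees of length $n$ has a dyadic critical exponent. Related exponents occur in decomposable critical branching processes (Foster and Ney, 1976). These results concern trees. They do not directly apply to surprisal, which involves sums over the parses of one sentence, or to $R(s)$, which also involves a maximum. We show that the dyadic restriction survives the sums and is destroyed by the maximum.

## 3 Tagging with a Fixed Grammar

A grammar $G$ has rules $A\to BB'$ and $A\to(\text{tag},\text{word})$ with positive weights, and every nonterminal occurs in some complete tree. Any pCFG can be put in this form without changing the probabilities of nonempty tagged sentences (Abney et al., 1999). The weight $p(t)$ of a tree is the product of its rule weights, and $|t|$ is its number of words. We write $p(s)$ for the total weight of the trees with words $s$, and $p(\sigma,s)$ for the weight of those that also have tags $\sigma$.

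**Most Probable Sentence Problem for a fixed $G$**

*Instance:* A sentence $s$.
*Question:* Which $\sigma$ attains $M(s)=\max_\sigma p(\sigma,s)$?

Let $Z_n$ be the total weight of the trees with $n$ words. We consider only lengths with $Z_n>0$, and draw a tree $t$ from $P_n(t)=p(t)/Z_n$. If it has words $s$ and tags $\sigma$, put

$$R=\frac{p(s)}{M(s)},\qquad I=\log\frac{p(s)}{p(\sigma,s)},\qquad I_{\rm tree}=\log\frac{p(s)}{p(t)}.$$

Logarithms are binary. We have $\log R\le I\le I_{\rm tree}=O(n)$. The means of the *surprisals* $I$ and $I_{\rm tree}$ are the conditional entropies $H(\sigma\mid s)$ and $H(t\mid s)$ at length $n$.

Throughout, $c$ and $C$ are positive constants that may depend on $G$ and may change from line to line. A random quantity is *of order* $f(n)$ if for every $\delta>0$ there is a $C$ such that, for all large $n$, it lies in $[f(n)/C,\,Cf(n)]$ with probability at least $1-\delta$. Let $\Delta=\{1,\frac12,\frac14,\dots\}$.

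**Theorem 3.1** *For every $G$ there is a finite set $\Delta_G\subset\Delta$ with the following property. For every $\delta>0$ there is a $C$ such that, for all large $n$, with probability at least $1-\delta$, either*

- *$I\le C\log n$, or*
- *$n^\beta/C\le I\le Cn^\beta$ for some $\beta\in\Delta_G$.*

*Moreover, on each residue class of lengths modulo some integer, the mean of $I$ is either $O(\log n)$ or $\Theta(n^\nu)$ for a positive dyadic rational $\nu$. Both statements also hold for $I_{\rm tree}$, with its own exponents.*

**Theorem 3.2** *For every $\beta\in\Delta$ and every real $\alpha\in(0,\beta]$, there is a pCFG for which $I$ and $I_{\rm tree}$ are of order $n^\beta$ and $\log R$ is of order $n^\alpha$. There is also one with surprisals of order $n^\beta$ and $R=O(n^{3/2})$.*

Since $\log R\le I$, the two theorems together give:

**Corollary 3.2.1** *Let $\alpha,\beta>0$. There is a pCFG with $\log R$ of order $n^\alpha$ and $I$ of order $n^\beta$ if and only if $\beta\in\Delta$ and $\alpha\le\beta$.*

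The last theorem needs some definitions. A *context* from $A$ to $B$ is a tree with root $A$ in which exactly one node, the *hole*, is unexpanded and has label $B$. The path from the root to the hole is its *spine*. A *loop* at $A$ is a context from $A$ to $A$ with at least one word. Call $A$ *loop-ambiguous* if two loops at $A$ have the same words on each side of the hole but different tags.

Let $N(t)$ be the number of nodes of $t$ with loop-ambiguous labels. For $\lambda>0$, obtain $G_\lambda$ from $G$ by multiplying by $\lambda$ the weight of every rule with a loop-ambiguous left side.

**Theorem 3.3** *For every $G$ there is a modulus $d$ such that each residue class containing infinitely many possible lengths has a threshold $\lambda_c\in[0,\infty]$. Along that class, in $G_\lambda$:*

- *if $\lambda<\lambda_c$, then $\log R$ and $I$ are $O(\log n)$ with probability $1-O(n^{-2})$;*
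- *if $\lambda>\lambda_c$, then $\log R$ and $I$ are $\Theta(n)$ with probability $1-2^{-\Omega(n)}$.*

Theorem 3.1 is deduced from Lemmata 5.4 and 6.1 at the end of Section 6. Theorems 3.2 and 3.3 are proved in Sections 7 and 8.

## 4 The Search and the Sampling Distribution

The search of Corlett and Penn keeps a queue of partial taggings, each scored by the total weight of the trees that agree with it. It repeatedly extends the best one by one word, and stops when the best one is complete. Each expansion takes polynomial time, and their Lemma 5.4 bounds the number of expansions by $O(nR)$.

There is a matching lower bound. When the search stops, the answer and the remaining queue entries have scores that are at most $M(s)$ and sum to $p(s)$. So there are at least $R$ of them, while each expansion creates only boundedly many. Thus:

**Lemma 4.1** *For any ordering of the words, the logarithm of the running time is $\log R+O(\log n)$.*

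We use the following published result.

**Theorem 4.2** (Banderier and Drmota, 2015) *Let $f_\ell$ be the total weight of the trees of length $\ell$ in a grammar. There is a modulus such that, on each residue class, either $f_\ell=0$ for all large $\ell$, or $f_\ell\sim c\rho^{-\ell}\ell^{\nu}$ with $c,\rho>0$. The exponent $\nu$ is either a dyadic rational greater than $-1$, or $-1-2^{-k}$ for an integer $k\ge1$.*

The theorem applies to contexts, by treating the hole as one more word. When the total weight is finite, it also applies with length replaced by the number of nodes with specified labels: let only those nodes emit a symbol, and remove empty and unary rules. Summing the asymptotic formula gives three consequences for a sequence $f$ that is not identically zero.

- **(F1)** If $\sum f_\ell\rho^\ell<\infty$, then $\sum f_\ell\rho^\ell\ell^\eta<\infty$ for some $\eta>0$.
- **(F2)** If $f$ is the law of a variable $X$ that is not always zero, then $E[1-e^{-\xi X}]=\Theta(\xi^a)$ as $\xi\downarrow0$, for some $a\in\Delta$.
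- **(F3)** If $f(z)=\sum f_\ell z^\ell$ has radius of convergence at least $\rho$, and $z=\rho e^{-1/n}$, then $f_\ell z^\ell/f(z)\le C_\varepsilon/n$ for $\varepsilon n\le\ell\le n$.

For (F3), note that the term $f_\ell z^\ell$ is either exponentially small or comparable to $\Omega(n)$ other terms.

Next we replace $P_n$ by a distribution with more independence. Let $A(z)=\sum p(t)z^{|t|}$, summed over the trees with root $A$, and let $S$ be the start symbol. If $S(z)<\infty$, give a binary rule of weight $w$ the probability $wB(z)B'(z)/A(z)$, and a lexical rule the probability $wz/A(z)$. This defines a consistent pCFG with tree distribution $p(t)z^{|t|}/S(z)$ (Chi, 1999; Duchon et al., 2004). It has the same $P_n$, $R$ and surprisals as $G$. Weighted grammars and pCFGs are therefore interchangeable for our purposes.

We may treat one residue class modulo $d$ at a time, on which $Z_n\sim c\rho^{-n}n^\nu$. Annotate each nonterminal with the length of its yield modulo $d$, keep the start symbol for this class, and delete useless symbols.

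This leaves $N$ unchanged. If loops $\kappa,\kappa'$ show that $A$ is loop-ambiguous, then $\kappa^d$ and $\kappa'\kappa^{d-1}$ show the same for every annotated copy of $A$. Conversely, annotations can be erased from a pair of loops.

After this restriction, every $A(z)$ is finite for $z<\rho$. Let $Q$ be the tree distribution above at $z=\rho e^{-1/n}$. Then $P_n$ is $Q$ conditioned on $|t|=n$. Since $Q(|t|=n)=Z_nz^n/S(z)$,

$$Q(|t|=n)\ge n^{-C},\qquad\text{and}\qquad Q(|t|=n)\ge c/n\ \text{ if }\nu>-1.\tag{1}$$

A *component* is a maximal set of mutually reachable nonterminals. Call $A$ *convergent* if $A(\rho)<\infty$, and *divergent* otherwise. Any nonterminal that can reach a divergent one is divergent.

Suppose that a rule for $A$ has children $B$ and $B'$, in either order, with $B$ in the component of $A$. Attaching a fixed context from $B$ to $A$ gives $A(z)\ge cz^jB'(z)A(z)$ for some $j$. So $B'(z)$ stays bounded as $z\uparrow\rho$. Thus:

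**Lemma 4.3** *If one child in a rule is in the component of the parent, then the other child is convergent.*

## 5 Initial Analysis

We show that $I$ is proportional to $N$, up to an additive $O(\log n)$.

For each loop-ambiguous $A$, fix loops $\kappa_A,\kappa'_A$ with the same words and different tags. Let $J(t)$ be the largest number of occurrences of the loops $\kappa_A$ in $t$, over all $A$ together, that share no expanded node. No single tagging can collect much weight from trees with large $J$.

**Lemma 5.1** *For all $s,\sigma,j$, the trees with words $s$, tags $\sigma$ and $J\ge j$ have total weight at most $2^{1-cj}p(s)$.*

*Proof:* Choose $j$ disjoint occurrences in each such tree $t$. For a subset $U$ of them, form $t_U$ by replacing each $\kappa_A$ in $U$ by $\kappa'_A$. Then $t_U$ has words $s$, and $p(t_U)\ge r^{|U|}p(t)$ for a constant $r>0$.

Let $K$ be the number of nonterminals. A given tree $t'$ equals $t_U$ for at most $K^i$ pairs $(t,U)$ with $|U|=i$. To see this, find the leftmost position at which the tags of $t'$ differ from $\sigma$. It is the first differing position of one of the replaced loops. Once we know which $A$ that loop belongs to, this position locates it, and we can undo the replacement and repeat. Hence

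$$\Big(1+\frac r{2K}\Big)^j\sum_t p(t)\le\sum_{t,U}(2K)^{-|U|}p(t_U)\le\sum_{i\ge0}2^{-i}p(s)=2p(s).\quad\blacksquare$$

**Lemma 5.2** *Under $P_n$, $E[2^{cN-J}]\le n^C$.*

*Proof:* Generate a tree from $Q$ one node at a time. Whenever the next node has a loop-ambiguous label $A$ and no trial is in progress, begin a *trial*: expand nodes following $\kappa_A$ until a rule disagrees or $\kappa_A$ is complete.

Trials expand disjoint sets of boundedly many nodes, and every loop-ambiguous node is expanded in some trial. So the number $T$ of trials is at least $cN$. Given the past, a trial succeeds with probability $p(\kappa_A)z^{|\kappa_A|}$, which is at least some $\pi>0$ independent of $n$.

If $V$ counts the successes, then $2^{-V}(1-\pi/2)^{-T}$ is a nonnegative supermartingale as the trials proceed. Its final value has mean at most 1. Since $V\le J$, we get $E_Q[2^{cN-J}]\le1$, and (1) completes the proof. ■

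For the upper bound we describe the tags by a short code.

**Lemma 5.3** *With probability $1-O(n^{-2})$, $I\le C(N+\log n)$.*

*Proof:* We divide $t$ into *steps*, starting at the root. A step starts at a node, labelled $A$ say, and ends at a node $v$.

- If $A$ is loop-ambiguous, $v$ is the starting node.
- Otherwise, move to the leftmost child in the component of $A$ for as long as there is one, and let $v$ be the last node reached.

The step consists of the context from its start to $v$, together with the rule at $v$. New steps start at the nonterminal children of $v$.

There are at most $N$ steps of the first kind. Removing them from the tree of steps leaves at most $2N+1$ binary trees. These have bounded depth, because a step of the second kind leads to strictly lower components. So there are at most $C(N+1)$ steps.

For each step, in preorder, record its rule and the numbers of words on the two sides of its context. If the $i$th context has $\ell_i$ words, this can be done with a prefix code of length

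$$L\le C\sum_i\log(2+\ell_i).$$

Given $s$, the record determines the words of each context. It also determines their tags. Two contexts from $A$ to the same $B$ in its component, with equal words and different tags, could be closed into loops by one fixed context from $B$ to $A$. That would make $A$ loop-ambiguous, and in that case the step's context is empty. So the record and $s$ determine $\sigma$.

By Kraft's inequality, the taggings of $s$ whose posterior probability is less than $n^{-2}2^{-L'}$, where $L'$ is the length of their shortest record, have total posterior probability at most $n^{-2}$ (cf. Barron, 1985). Hence $I\le L+2\log n$ with probability at least $1-n^{-2}$.

It remains to bound $L$. Call a step *exceptional* if it is of the second kind and starts at a divergent node. The divergent nodes, if there are any, form a subtree containing the root. By Lemma 4.3, wherever this subtree branches, both children lie in lower components. So it is a union of boundedly many paths from the root. Each path contains the start of at most one exceptional step per component. There are therefore boundedly many exceptional steps, and they contribute $O(\log n)$ to $L$.

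Now generate the steps in order under $Q$. In an unexceptional step, either $\ell_i=0$, or $\ell_i$ is at most the length of a fresh tree from a convergent nonterminal. By (F1) there are $\eta>0$ and $C_0\ge1$, independent of $n$, with

$$E_Q[(2+\ell_i)^\eta\mid\text{earlier steps}]\le C_0.$$

The product of $(2+\ell_i)^\eta/C_0$ over the unexceptional steps therefore has mean at most 1. By Markov's inequality and (1), it is at most $n^C$ with $P_n$-probability at least $1-n^{-2}$. Taking logarithms and using the bound on the number of steps gives $L\le C(N+\log n)$. ■

For the lower bound, note that $J$ takes at most $n+1$ values. So with probability $1-O(n^{-3})$, its observed value has conditional probability at least $n^{-4}$ given $(\sigma,s)$. In that event, Lemma 5.1 gives $p(\sigma,s)\le n^42^{1-cJ}p(s)$. By Lemma 5.2, $J\ge cN-C\log n$ with probability at least $1-n^{-2}$. Thus:

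**Lemma 5.4** *With probability $1-O(n^{-2})$,*

$$cN-C\log n\ \le\ I\ \le\ C(N+\log n).$$

## 6 The Possible Sizes of $N$

Given a finite set $\Delta_G\subset\Delta$, call a number *$C$-regular* if it is at most $C$ or lies in $[n^\beta/C,\,Cn^\beta]$ for some $\beta\in\Delta_G$. A sum of $K$ nonnegative $C$-regular numbers is $KC$-regular.

**Lemma 6.1** *There is a finite $\Delta_G$ such that, for every $\delta>0$, there is a $C$ for which $N$ is $C$-regular with probability at least $1-\delta$ for all large $n$.*

*Proof:* We cut the tree into boundedly many pieces, prove the claim for each piece under $Q$, and then transfer it to $P_n$.

*Marking.* Mark two distinct word positions, chosen uniformly. The marked trees are generated by a grammar whose nonterminals record the number of marks below them. Its total weight at length $n$ is $\binom n2Z_n$, whose exponent exceeds $-1$. We work in this grammar, still counting $N$ by the original labels. The law of $N$ under $P_n$ is unchanged, and (1) now gives $Q(|t|=n)\ge c/n$.

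*Cutting.* Start at the root. If the current label $A$ is convergent and records no mark, make the whole subtree a piece. Otherwise follow the child in the component of $A$ for as long as there is one. Such a child is unique: this follows from the mark count if $A$ records a mark, and from Lemma 4.3 if $A$ is divergent. Make the context traversed a piece, record the rule at its end, and continue from that rule's children.

Each round descends to lower components. So there are boundedly many pieces, and finitely many possible *shapes*, that is, arrangements of recorded rules. For a given shape, each piece ranges freely over all trees from some $A$, or over all contexts from some $A$ to some $B$ in its component. Under $Q$, given the shape, the pieces are independent, and a piece $\kappa$ has probability proportional to $p(\kappa)z^{|\kappa|}$. Apart from a bounded contribution from the recorded rules, $N$ is the sum of the counts in the pieces.

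*One piece under $Q$.* If the generating function of a piece converges at $\rho$, its size is bounded in probability, and so is its count. Otherwise the piece is a context from $A$ to $B$. It factors uniquely into a sequence of *simple* loops, whose spines contain $A$ only at their ends, followed by a remainder whose spine does not return to $A$.

Let $\Lambda(z)$ be the generating function of the simple loops. Since the path within this component is unique, $A(z)\ge\Lambda(z)A(z)$, and so $\Lambda(\rho)\le1$. The remainder is empty if $B=A$, and otherwise one fixed context closes it into a simple loop. Its generating function therefore converges at $\rho$, and its count is bounded in probability. As the whole piece diverges, $\Lambda(\rho)=1$.

We can thus draw a simple loop $\kappa$ with probability $p(\kappa)\rho^{|\kappa|}$. Let $X$ be its length and $Y\le2X$ its count of loop-ambiguous expanded nodes. If $Y$ is always zero, we are done with this piece. Otherwise (F2) gives $a,b\in\Delta$ such that

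$$\varphi:=E[1-e^{-X/n}]=\Theta(n^{-a}),\qquad\psi:=E[1-e^{-\xi Y}]=\Theta(\xi^b).$$

Since $Y\le2X$, we have $b\ge a$, so $\beta=a/b$ belongs to $\Delta$. Let $N'$ be the count in the whole sequence of simple loops. Summing a geometric series,

$$E_Q[e^{-\xi N'}]=\frac{\varphi}{E[1-e^{-X/n-\xi Y}]}\in\Big[\frac{\varphi}{\varphi+\psi},\ \frac\varphi\psi\Big].$$

Put $\xi=yn^{-\beta}$. For large $n$ we have $\psi/\varphi=\Theta(y^b)$, with constants independent of $y$. The transform is therefore close to 1 for small $y$ and close to 0 for large $y$. By Markov's inequality, $N'$ is of order $n^\beta$.

Let $\Delta_G$ collect these exponents over all pieces, shapes and residue classes. Then the $Q$-probability that some piece has a count that is not $C$-regular tends to 0 as $C\to\infty$, uniformly in large $n$.

*Transfer to $P_n$.* The two marks divide the other words into three gaps, and every piece avoids one gap entirely:

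- A piece whose root records no mark lies within one gap.
- A piece whose root records one mark avoids the outer gap beyond the other mark.
- A piece whose root records two marks has the middle gap inside its hole.

With $P_n$-probability $1-O(\varepsilon)$, all three gaps have at least $\varepsilon n$ words. In that event, for every piece $i$ there is a different piece $j$ with at least $\varepsilon'n$ words, where $\varepsilon'>0$ depends only on $\varepsilon$ and $G$.

Under $Q$, condition on the shape and on every piece except $j$. At most one length for piece $j$ makes $|t|=n$. If that length is at least $\varepsilon'n$, it has probability at most $C_{\varepsilon'}/n$ by (F3). Summing over $i$ and $j$ and dividing by $Q(|t|=n)\ge c/n$ gives

$$P_n(\text{some piece is not $C$-regular})\le O(\varepsilon)+C'_\varepsilon\,Q(\text{some piece is not $C$-regular}).$$

Choose $\varepsilon$ small, and then $C$ large. ■

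*Proof of Theorem 3.1:* Lemmata 5.4 and 6.1 give the first statement.

Since $I=O(n)$ and $N\le2n$, Lemma 5.4 also holds with $I$ and $N$ replaced by their means. Now $E[N]=Z'_n/Z_n$, where $Z'_n$ is the total weight of trees with one distinguished loop-ambiguous node. These trees are generated by a grammar, so Theorem 4.2 applies to both $Z'_n$ and $Z_n$. Their ratio is at most $2n$. On each class of a common modulus it is therefore bounded or $\Theta(n^\nu)$, with $\nu$ positive and dyadic. This gives the second statement.

Finally, $I_{\rm tree}$ is the tag surprisal of another grammar. Tag word $i$ with its own rule and with the rule at the lowest common ancestor of words $i$ and $i+1$, if any. Also record whether each of these nodes is a left or a right child. Such tags determine the tree (Kitaev and Klein, 2020). A finite refinement of $G$ generates them, by passing each binary node's information down to the last word of its left child. ■

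## 7 Realizing Every Exponent

The surprisal depends on the tagging that was drawn, whereas $R$ depends on the best tagging, which may come from a part of the grammar that is almost never used. Our grammar accordingly has two parts. A *source* generates almost all of the probability. A *rival* reparses the source's sentences and removes as much tag uncertainty as one counter allows.

Let $\beta=2^{-k}$, and first suppose $\alpha<\beta$. Put $\gamma=\alpha/\beta$ and $q=2^{\gamma-1}$. Choose $h>k$ so that $\eta:=2^{k-h}<\gamma$, and let $\theta=\eta\beta=2^{-h}$. The source has the following rules, with weights in parentheses. We write long right sides for readability.

$$\begin{aligned}
S&\to U\,F\ (1)\\
U&\to B\,U\,V\,D_h\ (1)\ \mid\ @\ (1)\\
F&\to \mathtt f\,F\ (1)\ \mid\ \mathtt f\ (1)\\
B&\to \mathtt b\,B\ (\tfrac12)\ \mid\ \#\ (\tfrac12)\\
V&\to [\,V\,]\ (q)\ \mid\ \mathtt o\ (1-q)\\
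D_i&\to x_i\,D_i\,D_i\ (\tfrac12)\ \mid\ y_i\,D_{i-1}\ (\tfrac12)\qquad(1\le i\le h)
\end{aligned}$$

Here $D_0$ is the empty string. Every word has one tag, except for $y_{k+1}$, which has two, each of weight $\frac12$. A source sentence has the form

$$\mathtt b^{g_1}\#\cdots\mathtt b^{g_m}\#\ @\ [^{r_1}\mathtt o]^{r_1}d_1\ \cdots\ [^{r_m}\mathtt o]^{r_m}d_m\ \mathtt f^{\ell},$$

where each *block* $d_i$ is generated by $D_h$. Its words and tags determine its source tree.

The equation $f=(f^2+u)/2$ has least solution $1-\sqrt{1-u}$. Iterating this shows that $D_h$ terminates with probability 1, and that the number of occurrences of $y_i$ in a block has probability generating function $1-(1-u)^{2^{i-h-1}}$.

The number $X_i$ of two-tag words in $d_i$ therefore has generating function $1-(1-u)^\eta$. A sum of $j$ independent copies is of order $j^{1/\eta}$, since its Laplace transform at $\xi j^{-1/\eta}$ tends to $e^{-\xi^\eta}$. The length of a block is between 1 and $2h$ times its number of $y_1$'s. So $j$ blocks have total length of order $j^{1/\theta}$.

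The rival is built from *skeletons*. These are strings of the displayed form without the final $\mathtt f$'s, with each block replaced by one of two symbols, EASY or HARD. We do not require a skeleton's brackets to balance, or its two halves to have the same $m$. Instead, it must be accepted by the following nondeterministic automaton with one counter, initially 0.

1. Before $@$, it may choose one run of $\mathtt b$'s and load its length into the counter.
2. In a bracket group followed by HARD, it leaves the counter alone.
3. In a bracket group followed by EASY, it subtracts 1 for each opening bracket and adds 1 for each closing bracket. It rejects if the counter would become negative.

The skeletons form a context-free language. Take any grammar for it in Chomsky normal form, with start symbol $S'$. Give all its rules one weight $w\le1$, small enough that its trees have total weight at most 1. Substitute $D_h$ for HARD. For EASY, substitute a copy of $D_h$ in which $y_{k+1}$ always takes its first tag, with weight 1. Finally add the rule $S\to S'F$ with weight 1.

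For a source sentence, let $L$ be the length of its skeletons, and put

$$g^*=\max_i g_i,\qquad X=\sum_iX_i,\qquad W=\sum_{i:\,r_i>g^*}X_i.$$

**Lemma 7.1** *For every source tree, $\log R=W+O(L)$ and $I_{\rm tree}=X+O(L)$.*

*Proof:* Let $\Pi$ be the product of the probabilities of the word strings $d_i$ under $D_h$. The source gives $s$ a weight between $2^{-CL}\Pi$ and $\Pi$, divided equally among $2^X$ trees with distinct taggings. The rival gives $s$ weight at most $\Pi$. So $2^{-CL}\Pi\le p(s)\le2\Pi$, and the second claim follows.

The brackets of $s$ balance, so the counter has the same value at the start of every group, and that value is at most $g^*$. Every block with $r_i>g^*$ must therefore be HARD. Summing over skeleton trees, the rival gives any one tagging weight at most $2^{-W}\Pi$. Since $W\le X$, so does the source.

Conversely, by loading $g^*$ the automaton can make every other block EASY. The resulting skeleton has a tree of weight $w^{2L-1}$. Hence

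$$w^{2L-1}2^{-W}\Pi\le M(s)\le2^{1-W}\Pi.\quad\blacksquare$$

Let $\mu_m$ be the law under which the $g_i$, the $r_i$ and the tagged blocks $d_i$, for $i\le m$, are drawn independently from $B$, $V$ and $D_h$.

**Lemma 7.2** *Under $P_n$, the tree comes from the source with probability $1-O(n^{-\theta})$, and $m$ is of order $n^\theta$. Any quantity that is of order $m^a$ under $\mu_m$ is of order $n^{a\theta}$ under $P_n$.*

*Proof:* Let $T_m$ be the number of words before the $\mathtt f$'s. Since $F$ has weight 1 at every positive length, the source's weight at length $n$ is $\sum_m\mu_m(T_m<n)$, and the rival's is at most 1.

As $T_m$ is of order $m^{1/\theta}$, we have $\mu_m(T_m<n)\ge\frac12$ for $m\le cn^\theta$. Counting only the $y_1$'s, we also have

$$\mu_m(T_m<n)\le e\,E[e^{-T_m/n}]\le e\big(1-(1-e^{-1/n})^\theta\big)^m\le e^{1-cm/n^\theta}.$$

So $Z_n=\Theta(n^\theta)$, and the first two claims follow.

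For the third, fix a range $n^\theta/C\le m\le Cn^\theta$. An event with $\mu_m$-probability at most $\delta'$ throughout this range has $P_n$-probability $O(C\delta')$ within the range. Choose $C$ large, and then $\delta'$ small. ■

*Proof of Theorem 3.2:* Under $\mu_m$, $L$ is of order $m$ and $X$ is of order $m^{1/\eta}$. Since $\mu_m(g_i\ge j)=2^{-j}$, the difference $g^*-\log m$ is bounded in probability.

Given $g^*$, the number of indices with $r_i>g^*$ is binomial with mean $mq^{g^*+1}$. That number is therefore of order $m^{1+\log q}=m^\gamma$. The blocks are independent of the $g_i$ and $r_i$, so $W$ is of order $m^{\gamma/\eta}$.

By Lemma 7.2, the quantities $L$, $W$ and $X$ are of orders $n^\theta$, $n^\alpha$ and $n^\beta$ under $P_n$. Since $\theta<\alpha$, Lemma 7.1 gives the claims for $\log R$ and $I_{\rm tree}$.

For $I$, condition on $s$ and on the tree coming from the source. The tagging is then uniform over $2^X$ possibilities, of which at most $2^{X/2}$ have posterior probability at least $2^{-X/2}$. So $X/2\le I\le I_{\rm tree}$ with probability tending to 1.

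For the two remaining cases, take $h=k+1$ and $q=\frac12$.

- To obtain $\alpha=\beta$, omit the rival. Then $\log R=I=I_{\rm tree}=X$.
- To obtain polynomial $R$, let the rival be a copy of the source in which $y_{k+1}$ has only its first tag, with weight 1, and $F$ is replaced by $F'\to F'F'\ (\frac12)\mid\mathtt f\ (\frac12)$.

In the second case, $F'$ generates $\mathtt f^\ell$ with probability $f_\ell=\Theta(\ell^{-3/2})$. The rival's weight at length $n$ is at most 1, because the $T_m$ can be coupled to increase strictly with $m$. So Lemma 7.2 still holds. On each sentence, the rival places $f_\ell$ times the source's weight on a single tagging. Hence $R\le2/f_\ell=O(n^{3/2})$. A source tree has $X\le I_{\rm tree}\le X+1$, and the bound on $I$ follows as before. ■

For example, take $k=0$ and $h=1$. This one set of rules realizes every $\alpha\in(\frac12,1)$ as $q$ varies, while its surprisal stays linear. At $q=\frac34$, the exponent is $\log3-1\approx0.585$.

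## 8 A Threshold Between Polynomial and Exponential Time

The weights in Section 7 are finely tuned, and we now show that such tuning is necessary. Let $Z_n(u)=\sum_{|t|=n}p(t)2^{uN(t)}$. This is the total weight at length $n$ in $G_\lambda$, for $\lambda=2^u$. We first need a modulus that does not depend on $u$.

**Lemma 8.1** *There is a $d$ such that, on each residue class modulo $d$ with infinitely many possible lengths, there is a nondecreasing function $\Phi$ with $\log Z_n(u)=n\Phi(u)+O(\log n)$ for every fixed $u$.*

*Proof:* By the usual pumping argument, there is a $K$ such that every sufficiently large tree contains a loop with at most $K$ words. Put $d=K!$. By inserting copies of this loop we can add exactly $d$ words, while changing the weight by a bounded factor.

This map is at most $O(n^2)$-to-one, since it can be reversed given the two ends of the inserted context. So for large $n$,

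$$Z_{n+d}(u)\ge c_uZ_n(u)/n^2.$$

For fixed $u$, Theorem 4.2 gives asymptotics on the classes modulo some multiple of $d$. Adding $d$ permutes cyclically the classes that lie within our class, and by the inequality it never lowers the exponential growth rate. These rates are therefore all equal. Finally, $\Phi$ is nondecreasing because $N\ge0$. ■

*Proof of Theorem 3.3:* Let $u_c$ be the supremum of those $u$ for which $\Phi$ is constant on $(-\infty,u]$, or $-\infty$ if there are none. Put $\lambda_c=2^{u_c}$. All probabilities below refer to $G_\lambda$, which has the same loop-ambiguous nonterminals as $G$.

If $u<u_c$, choose $\varepsilon>0$ with $u+\varepsilon<u_c$. Then

$$E[2^{\varepsilon N}]=Z_n(u+\varepsilon)/Z_n(u)\le n^C.$$

So $N=O(\log n)$ with probability at least $1-n^{-2}$, and Lemma 5.3 gives $\log R\le I=O(\log n)$.

If $u>u_c$, there is a $u'<u$ with $\Phi(u')<\Phi(u)$. Then

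$$E[2^{-(u-u')N}]=Z_n(u')/Z_n(u)\le2^{-cn}.$$

So $N\ge cn$ except with exponentially small probability. By Lemma 5.2, there is an $\varepsilon>0$ with $P_n(J<\varepsilon n)\le2^{-\varepsilon n}$ for large $n$.

By Markov's inequality, with probability at least $1-2^{-\varepsilon n/2}$ the sentence $s$ is such that its trees with $J<\varepsilon n$ have total weight at most $2^{-\varepsilon n/2}p(s)$. Lemma 5.1 bounds what its other trees contribute to any one tagging. Hence

$$M(s)\le\big(2^{-\varepsilon n/2}+2^{1-c\varepsilon n}\big)\,p(s),$$

and $cn\le\log R\le I\le Cn$. ■

Suppose, for instance, that all nonterminals with binary rules lie in one component. Loop ambiguity then holds for all of them or for none, so either $N=0$ or $N\ge n-1$. The threshold is accordingly $\infty$ or $0$. For such a grammar, the rules alone decide whether the typical search is polynomial or exponential, whatever their probabilities.

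## 9 Conclusions

For a fixed pCFG, typical surprisal is at most logarithmic or has one of the orders $n^{1/2^k}$. The logarithm of the $A^*$ running time can have any positive real exponent that does not exceed the surprisal's. Entropy therefore cannot determine the running time in general. Away from a single threshold on each residue class, however, it does correctly distinguish polynomial from exponential search, with no assumption of ergodicity or stationarity.

These results concern $R(s)$, and hence any algorithm whose cost is polynomially related to it. They are not lower bounds for every possible MPS algorithm. We have also classified only the powers of $n$ that $\log R$ can attain. Which other functions can occur at the threshold remains open.
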